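# The Price of Latent Heterogeneity in Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who prices items by their features rarely faces a single kind of buyer. How much does it cost not to know which kind has arrived? We study contextual pricing in $d$ dimensions, where each of $T$ buyers is drawn from an unknown mixture of $K$ linear types and the seller sees only whether a sale occurs. Lykouris et al. (2025) placed the minimax regret between $\Omega(\sqrt{KdT})$ and $\widetilde O(K\sqrt{dT})$, and showed that $\sqrt K$ is the right dependence when there are no contexts. We close this gap: in every dimension $d\ge2$, the minimax regret is $\widetilde\Theta(K\sqrt{dT})$ once $T/d$ exceeds a fixed polynomial in $K$. When the dimension is a large enough multiple of $\log K$, the lower bound holds up to an arbitrarily small power of $K$ for all $T\ge dK^4$, and the exponent $4$ cannot be lowered. We then show that the factor $K$ is a cost of anonymity. If the seller sees an identifier of the buyer's type after each round, regret $\widetilde O(\sqrt{KdT})$ is attainable at every horizon, and $\widetilde O(\sqrt{dT})$ is attainable once $T\ge dK^6$.

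## 1 Introduction

In contextual pricing, a seller observes the features of an item, posts a price, and learns whether the buyer accepts it. When all buyers share one linear valuation, each answer cuts down the set of possible valuations, and regret grows only polylogarithmically with the horizon (Cohen et al., 2020; Liu et al., 2021). Most markets, however, consist of several segments that value the same features differently. Lykouris et al. (2025) model such a market as a mixture of $K$ unknown linear types. A refusal is now ambiguous, since the seller cannot tell which segment it came from.

How should regret scale with the number of segments? Lykouris et al. give an algorithm with regret $\widetilde O(K\sqrt{dT})$ and a lower bound of $\Omega(\sqrt{KdT})$. These bounds agree in $d$ and $T$ but leave the dependence on $K$ open. In this work, we determine that dependence.

### 1.1 Two roles for the number of types

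The number of types enters the problem twice. In any one context, the best price is one of $K$ valuations, so the seller faces something like a $K$-armed bandit. Across contexts, the population has about $Kd$ unknown parameters. The known upper bound, $\sqrt{K\cdot Kd\cdot T}$, pays for both.

There is good reason to suspect double counting. Without contexts, the arms and the parameters are the same objects, and the optimal rate is $\widetilde\Theta(\sqrt{KT})$ for long horizons. Moreover, valuations are linear, so only $d$ contexts can be controlled independently. This suggests that the hardest market consists of $d$ separate $K$-armed problems. We show instead that a market can behave like $\Omega(Kd)$ of them.

### 1.2 Our approach

Our lower bounds start from a ladder of prices that all earn the same revenue. Just beneath each rung we place a rare type, whose valuation reaches the rung in one secret context. We call this pair of a context and a rung a *needle*. Most contexts contain a needle, but finding it by testing rungs one at a time is slow. The difficulty is that the seller may also post prices between the rungs, and so locate a rare type by binary search. Our contributions are as follows.

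**1) The optimal dependence on the number of types.** Putting the contexts in convex position makes searching between the rungs cost more than it saves. This gives an $\Omega(K\sqrt{dT})$ lower bound in every dimension $d\ge2$ (Theorem 4.1). It holds even if the seller knows the mixture weights and the entire context sequence.

**2) The horizon at which this rate sets in.** A second construction replaces each rare type by a small cluster. In a given context, the cluster's valuations have exactly the same distribution under all secrets except that context itself, so searching elsewhere reveals nothing more. This extends the lower bound, up to a factor $K^{\gamma}$ for any $\gamma>0$, to all $T\ge dK^4$ (Theorem 4.2). At shorter horizons, the rate $K\sqrt{dT}$ can be beaten.

**3) The value of knowing who arrived.** Lykouris et al. also consider a seller who sees an arbitrary identifier of the buyer's type, and again obtain $\widetilde O(K\sqrt{dT})$. We improve this to $\widetilde O(\sqrt{KdT})$, and remove $K$ from the leading term for long horizons (Theorem 5.1). Together with our lower bound, this separates the two feedback models.

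### 1.3 Related work

**Dynamic pricing.** Kleinberg and Leighton (2003) established the basic regret rates for posted prices. Cesa-Bianchi et al. (2019) proved an $\Omega(\sqrt{KT})$ bound for $K$ unknown valuations by perturbing an equal-revenue distribution. The lower bound of Lykouris et al. (2025), the work closest to ours, repeats such an instance on each of $d$ coordinates. We use both the equal-revenue ladder and the repetition across coordinates. Other contextual models add noise to a single linear valuation (Xu and Wang, 2022; Gong et al., 2026) or let that valuation drift (Feng and Rezaeimoghadam, 2026).

**Hard search problems.** Our change-of-measure argument follows Auer et al. (2002). Points in convex position, any one of which can be cut off by a halfspace, are a standard hard case for active learning (Dasgupta, 2004; Hanneke and Yang, 2015). Distinct point sets with equal projections in prescribed directions are known in discrete tomography as switching components (Herman and Kuba, 1999). Our second construction is in that spirit, and rests on the familiar fact that a parity constraint is invisible on any proper subset of its bits.

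**One-sided feedback.** Our algorithm for identified buyers uses the inflated-volume potential of Liu et al. (2021) for frequent types. For rare types it uses ideas from apple tasting (Helmbold et al., 2000). Raising the weight of optimistic hypotheses that have not been tested also appears in Zhang (2022) and in Chase and Mehalel (2024).

## 2 Preliminaries

**Our buyer model.** We follow Lykouris et al. (2025). A *population* $D$ consists of at most $K$ *types* $\theta_k\in[0,1]^d$, with weights $w_k$ summing to one. A *context* is a unit vector $u\in\mathbb R^d$. The valuation of type $k$ is $\langle u,\theta_k\rangle$, which is assumed to lie in $[0,1]$ for every context presented. Demand and revenue at a price $p\in[0,1]$ are

$$\mathrm{dem}_D(u,p)=\sum_k w_k\mathbb 1[\langle u,\theta_k\rangle\ge p],\qquad \mathrm{rev}_D(u,p)=p\cdot\mathrm{dem}_D(u,p).$$

**Online pricing.** In round $t$, an adversary presents $u_t$ and the seller posts $p_t$. An index $z_t$ is then drawn independently according to the weights, and the buyer purchases if $\langle u_t,\theta_{z_t}\rangle\ge p_t$. The adversary knows $D$ and may adapt to the past. It is *oblivious* if it fixes the contexts in advance.

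**Performance.** The seller competes with the best price for each context:

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_p\mathrm{rev}_D(u_t,p)-\mathrm{rev}_D(u_t,p_t)\Big).$$

### 2.1 Two feedback models

**Definition 2.1 (Anonymous and identified buyers).** Buyers are *anonymous* if the seller observes only whether each one purchases. They are *identified* if the seller also observes $z_t$ at the end of round $t$. We denote the corresponding minimax regrets by $R_{\rm anon}(K,d,T)$ and $R_{\rm id}(K,d,T)$.

An identifier says which buyers share a type. It does not reveal the vector $\theta_{z_t}$.

### 2.2 Additional notation

We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for the all-ones vector, and $\mathbb B$ for the Euclidean unit ball. Logarithms are natural unless marked otherwise, and $\widetilde O$ hides factors polylogarithmic in $K,d,T$. Appendix A states the outside results that we use.

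## 3 A first attempt: Pricing as a bandit with expert advice

We begin by discarding most of the structure. The seller can restrict prices to a grid and treat each population in a finite cover as an expert.

**Proposition 3.1.** $R_{\rm anon}(K,d,T)=\widetilde O\big((Kd)^{1/3}T^{2/3}\big)$.

*Proof sketch.* This is the standard discretization argument. A grid of $M$ prices loses $T/M$, and EXP4 on a cover of log-size $\widetilde O(Kd)$ loses $\widetilde O(\sqrt{MKdT})$. Appendix B gives the full proof. ∎

**Remark 3.2.** We can write

$$(Kd)^{1/3}T^{2/3}=K\sqrt{dT}\cdot\Big(\frac{T}{dK^4}\Big)^{1/6}.$$

Thus $K\sqrt{dT}$ cannot be the minimax rate when $T$ is polynomially smaller than $dK^4$.

**Beyond generic experts.** For arbitrary experts, one proves a lower bound by giving each context its own independent bandit problem. Two things obstruct this in pricing. First, once there are more than $d$ contexts, a type's valuations in some of them determine its valuations in the others. Second, we cannot confine the seller to the prices that we intend as arms. The next section handles both obstacles.

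## 4 Tight bounds: Hiding many needles among few types

In Section 4.1, we isolate the properties of a family of populations that force large regret. In Section 4.2, we build such families from small geometric objects that we call gadgets. Sections 4.3 and 4.4 give two gadgets, which lead to the following results. Both lower bounds use a fixed context sequence and fixed mixture weights.

**Theorem 4.1.** Let $d\ge2$ and $K\ge1401$. Suppose that $T\ge dK^6$ if $d\ge4$, and that $T\ge K^8$ if $d\in\{2,3\}$. Then

$$R_{\rm anon}(K,d,T)=\Omega\big(K\sqrt{dT}\big).$$

Together with Fact A.1, this gives $R_{\rm anon}(K,d,T)=\widetilde\Theta(K\sqrt{dT})$.

**Theorem 4.2.** For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, whenever $K\ge C_\gamma$, $d\ge C_\gamma\log K$ and $T\ge dK^4$,

$$R_{\rm anon}(K,d,T)\ge K^{1-\gamma}\sqrt{dT}\,/\,C_\gamma .$$

### 4.1 Needle families as a tool for lower bounding regret

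We use $B$ blocks of $N$ contexts each. Every block has $N$ secrets, and each secret names one context in that block.

**Definition 4.3 (Needle family).** An $(N,B,\varepsilon)$-*needle family* consists of contexts $u_{b,x}$, for $(b,x)\in[B]\times[N]$, and populations $D_c$, for $c\in[N]^{B\times N}$. Each context $u=u_{b,x}$ comes with disjoint sets of prices $I_{b,x,1},\dots,I_{b,x,N}$. On these sets it also has a *reference demand* $\mathrm{ref}(u,p)\in[0,1]$ and a *penalty* $a(u,p)\ge0$. None of these depends on $c$. We require the following for every $c$ and $u=u_{b,x}$.

- **(N1)** If $p$ is in none of the sets, then $\mathrm{dem}_{D_c}(u,p)$ does not depend on $c$, and $\mathrm{rev}_{D_c}(u,p)\le\frac14$.
- **(N2)** If $p\in I_{b,x,j}$, then $\mathrm{dem}_{D_c}(u,p)$ depends on $c$ only through $c_{b,j}$. It lies in $[\frac14,\frac34]$, is within $\varepsilon$ of $\mathrm{ref}(u,p)$, and equals $\mathrm{ref}(u,p)$ for all but at most $1+a(u,p)$ values of $c_{b,j}$.
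- **(N3)** If $p\in I_{b,x,j}$, then $\mathrm{rev}_{D_c}(u,p)\le\frac14+\varepsilon\mathbb 1[c_{b,j}=x]-\varepsilon\,a(u,p)$.
- **(N4)** $\max_p\mathrm{rev}_{D_c}(u,p)\ge\frac14+\frac\varepsilon2\,\mathbb 1[c_{b,j}=x\text{ for some }j]$.

In words, a price tests one value of one secret for free. Each additional value that it tests costs $\varepsilon$ in revenue.

**Lemma 4.4.** Let $N\ge200$ and $T\ge BN$, and set

$$n=\Big\lfloor\frac T{BN}\Big\rfloor,\qquad \varepsilon=\frac1{100}\sqrt{\frac Nn}.\tag{1}$$

Given an $(N,B,\varepsilon)$-needle family, there is a fixed context sequence on which every seller facing anonymous buyers has regret at least $N\sqrt{BT}/1500$ against some $D_c$.

*Proof.* Present each context $n$ times during the first $T'=BNn\ge T/2$ rounds. We ignore later rounds, whose regret is nonnegative. Draw $c$ uniformly. By conditioning on the seller's randomness, we may assume that the seller is deterministic.

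**Step 1: Decomposing the regret.** Let the context in round $t$ be $u_{b_t,x_t}$. Say that the round *visits* $(b,j)$ if $b_t=b$ and $p_t\in I_{b,x_t,j}$. Put $a_t=a(u_t,p_t)$ for such rounds, and $a_t=0$ for rounds that visit no pair. Define the *load* and the number of *hits* by

$$L_{b,j}=\sum_{t\text{ visits }(b,j)}(1+a_t),\qquad G_{b,j}=\#\{t\text{ visits }(b,j):x_t=c_{b,j}\}.$$

Since $G_{b,j}\le n$, we have $G_{b,j}\le L_{b,j}/10+G_{b,j}\mathbb 1[L_{b,j}\le10n]$. Also, $\sum_{b,j}L_{b,j}\le T'+\sum_ta_t$. The event in (N4) has probability $1-(1-1/N)^N\ge0.63$. Averaging over $c$ and using (N1), (N3) and (N4),

$$\begin{aligned}\frac{\mathrm{Reg}}{\varepsilon}&\ge0.315\,T'+\mathbb E\sum_ta_t-\mathbb E\sum_{b,j}G_{b,j}\\&\ge0.215\,T'-\sum_{b,j}\mathbb E\big[G_{b,j}\mathbb 1[L_{b,j}\le10n]\big].\end{aligned}\tag{2}$$

**Step 2: A small load cannot find a needle.** Fix $(b,j)$ and condition on all other secrets. Stop the interaction just before the first round whose price would bring the load of $(b,j)$ above $10n$. This decision is determined by the earlier purchase bits.

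For $i\in[N]$, let $P_i$ be the law of the stopped transcript when $c_{b,j}=i$. Let $P_0$ be its law when rounds visiting $(b,j)$ use the reference demand instead. This last environment need not come from a population.

Let $G(i)\le n$ count the visits to $(b,j)$ with $x_t=i$ in the stopped transcript. If $L_{b,j}\le10n$, then we never stop early, and so $G_{b,j}=G(c_{b,j})$. In every stopped transcript, $\sum_iG(i)\le10n$.

By (N1) and (N2), the environments defining $P_0$ and $P_i$ differ only on visits to $(b,j)$. A given visit distinguishes them for at most $1+a_t$ values of $i$. For each such value, it contributes at most $\frac{16}3\varepsilon^2$ to the divergence (Fact A.2). The chain rule gives

$$\sum_{i=1}^N\mathrm{KL}(P_0\,\|\,P_i)\le\tfrac{16}3\varepsilon^2\cdot10n .$$

By Pinsker's and Jensen's inequalities,

$$\begin{aligned}\frac1N\sum_i\mathbb E_{P_i}G(i)&\le\frac1N\sum_i\Big(\mathbb E_{P_0}G(i)+n\,\mathrm{TV}(P_0,P_i)\Big)\\&\le\frac{10n}N+n\sqrt{\frac{80\,\varepsilon^2n}{3N}}\ \le\ 0.102\,n .\end{aligned}$$

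**Step 3: Combining the bounds.** There are $BN$ pairs $(b,j)$, so the sum in (2) is at most $0.102\,T'$. Hence

$$\mathrm{Reg}\ge\frac{\varepsilon T'}{10}=\frac{N\sqrt{BT'}}{1000}\ge\frac{N\sqrt{BT}}{1500}.\qquad∎$$

### 4.2 From gadgets to populations

A gadget specifies how far below its rung each rare type sits, as a function of the secret and the context.

**Definition 4.5 (Gadget).** An $(N,r,m,\kappa)$-*gadget* consists of unit vectors $u_1,\dots,u_N\in\mathbb R^r$, a vector $h$ with $\langle h,u_x\rangle=1$ for all $x$, and vectors $\xi_{c,l}$ for $c\in[N]$ and $l\in[m]$. The *depths* $\langle\xi_{c,l},u_x\rangle$ must lie in $[0,1]$. The vectors $vh$ and $vh-\xi_{c,l}/(2N)$ must lie in $[0,1]^r$ for all $v\in[\frac12,1]$.

Write $F_{c,x}(y)=\#\{l:\langle\xi_{c,l},u_x\rangle\le y\}$. There must be a function $F$ such that, for all $c,x\in[N]$ and $y\in[0,1)$:

- **(G1)** $|F_{c,x}(y)-F(y)|\le1$ and $F(y)\le F(0)+my$.
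- **(G2)** $F_{c,x}(0)=F(0)+\mathbb 1[c=x]$.
- **(G3)** At most $\kappa y$ values $c'\ne x$ have $F_{c',x}(y)\ne F(y)$.

**Lemma 4.6.** Suppose that an $(N,r,m,\kappa)$-gadget exists with $N\ge200$, $r\le d$ and $N(m+1)+1\le K$. Let $B=\lfloor d/r\rfloor$. If $T\ge BN^4(m+2\kappa)^2/64$, then

$$R_{\rm anon}(K,d,T)\ge N\sqrt{BT}/1500 .$$

*Proof.* We have $T\ge BN$. Take $n$ and $\varepsilon$ from (1), and let $g=1/(2N)$. Since $n\ge T/(2BN)\ge N^3(m+2\kappa)^2/128$,

$$\varepsilon(m+2\kappa)\le g/4.\tag{3}$$

By Lemma 4.4, it suffices to construct an $(N,B,\varepsilon)$-needle family.

**The populations.** Split the coordinates into $B$ blocks of length $r$, and set any leftover coordinates to zero. Let $u_{b,x}$ equal $u_x$ on block $b$ and zero elsewhere. Define the rungs $v_j=\frac12+jg$ for $0\le j\le N$, and put

$$W_j=\frac1{4v_j}-\varepsilon F(0).$$

The population $D_c$ has three kinds of types.

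- For $j\in[N]$, an *anchor* equals $v_jh$ on every block. Its weight is $W_j-W_{j+1}-m\varepsilon$ if $j<N$, and $W_N$ if $j=N$.
- For $(j,l)\in[N]\times[m]$, a *rare type* equals $v_jh-g\,\xi_{c_{b,j},l}$ on block $b$. Its weight is $\varepsilon$.
- The zero vector receives the remaining weight.

These weights are valid. Indeed, $W_j-W_{j+1}=g/(4v_jv_{j+1})\ge g/4\ge m\varepsilon$, and $W_N\ge0$ because $0\le F(0)\le m$. The nonzero types have total weight

$$W_1+m\varepsilon\le\frac1{4v_1}+\frac g4\le\frac1{4v_0}=\frac12 .$$

**The demand curves.** In every context, anchor $j$ has valuation $v_j$, and the rare types $(j,l)$ have valuations in $[v_{j-1},v_j]$. A price in $(0,\frac12]$ therefore sells to exactly the nonzero types. Taking $I_{b,x,j}=(v_{j-1},v_j]$, this proves (N1).

Now write $p\in I_{b,x,j}$ as $p=v_j-gy$ with $y\in[0,1)$, and let $i=c_{b,j}$. The anchors of index at least $j$ and the rare types of index above $j$ all buy, and their total weight is $W_j$. Thus

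$$\mathrm{dem}_{D_c}(u_{b,x},p)=\frac1{4v_j}+\varepsilon\big(F_{i,x}(y)-F(0)\big)\in\big[\tfrac14,\tfrac12\big].\tag{4}$$

Define the reference demand by replacing $F_{i,x}$ with $F$ in (4), and let the penalty be $\kappa y$. Then (N2) follows from (G1) and (G3). Taking $y=0$ and using (G2) gives (N4).

Finally, if $i\ne x$ and $F_{i,x}(y)\ne F(y)$, then (G3) forces $\kappa y\ge1$. With (G1), this shows that $F_{i,x}(y)-F(0)\le my+\mathbb 1[i=x]+\kappa y$ in all cases. Since $p/(4v_j)\le\frac14-gy/4$, inequality (3) gives

$$\mathrm{rev}_{D_c}(u_{b,x},p)\le\frac14-\frac{gy}4+\varepsilon(m+\kappa)y+\varepsilon\mathbb 1[i=x]\le\frac14+\varepsilon\mathbb 1[i=x]-\varepsilon\kappa y .$$

This is (N3). ∎

### 4.3 A gadget that makes searching expensive

Our first gadget has one rare type per rung. Its depth is proportional to the squared distance between the context and the secret.

**Lemma 4.7.** For every $N\ge200$, there is an $(N,4,1,9N)$-gadget.

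*Proof.* The unit vectors in $\mathbb R^4$ orthogonal to $\mathbf 1$ form a two-dimensional sphere. On this sphere, a cap of Euclidean radius $R\le2$ has normalized area $R^2/4$. Fewer than $N$ caps of radius $R_0=2/\sqrt N$ cannot cover the sphere. We can therefore greedily choose points $\nu_1,\dots,\nu_N$ at pairwise distance at least $R_0$. Set

$$u_x=\frac{\sqrt3}4\mathbf 1+\frac{\nu_x}2,\qquad h=\frac{\mathbf 1}{\sqrt3},\qquad \xi_{c,1}=\frac h2-\nu_c .$$

Then $\|u_x\|=1$, $\langle h,u_x\rangle=1$, and

$$\langle\xi_{c,1},u_x\rangle=\frac{1-\langle\nu_c,\nu_x\rangle}2=\frac{\|\nu_c-\nu_x\|^2}4\in[0,1].$$

The entries of $vh$ lie in $[0.28,0.58]$, and those of $\xi_{c,1}/(2N)$ are at most $0.01$ in absolute value. So the required vectors lie in the cube. Properties (G1) and (G2) hold with $F\equiv0$.

For (G3), we count the points $\nu_c\ne\nu_x$ within distance $R=2\sqrt y$ of $\nu_x$. There are none if $R<R_0$. Otherwise, the open caps of radius $R_0/2$ around these points are disjoint, and each has area $1/(4N)$. They all lie within distance $3R/2$ of $\nu_x$, a region of area at most $9y/4$. Hence there are at most $9Ny$ such points. ∎

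*Proof of Theorem 4.1.* Suppose that $d\ge4$. Take $N=\lfloor(K-1)/2\rfloor$, and apply Lemma 4.6 to the gadget of Lemma 4.7. The horizon condition holds because $BN^4(1+18N)^2/64\le6BN^6\le dK^6$. Since $N\ge K/3$ and $B\ge d/8$, the claim follows.

The cases $d\in\{2,3\}$ need a different arrangement, in which the rare types move along the ladder as the context changes. We treat them in Appendix C. ∎

### 4.4 A gadget that makes searching uninformative

The previous gadget needs a long horizon, so that $\varepsilon$ is small compared with the cost of searching. We now achieve $\kappa=0$ by using more types per rung.

**Lemma 4.8.** For all integers $q\ge2$ and $s\ge1$, there is a $(q^s,\,sq,\,2^s,\,0)$-gadget.

*Proof.* Let $N=q^s$ and $m=2^s$. Identify $[N]$ with $[q]^s$, identify $[m]$ with $\{0,1\}^s$, and index coordinates by $[s]\times[q]$. Set

$$u_x=\frac1{\sqrt s}\sum_{i=1}^se_{i,x_i},\qquad h=\frac{\mathbf 1}{\sqrt s}.$$

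For $\sigma\in\{0,1\}^s$, with the convention $\sigma_{s+1}=\sigma_1$, define

$$\xi_{c,\sigma}(i,a)=\sqrt s\,2^{-i}\cdot\begin{cases}\sigma_i&\text{if }a\ne c_i,\\ \sigma_i\oplus\sigma_{i+1}&\text{if }a=c_i.\end{cases}$$

The entries of $vh-\xi_{c,\sigma}/(2N)$ are at most $1$ and at least $\frac1{2\sqrt s}-\frac{\sqrt s}{4N}\ge0$. The depth in context $x$ is

$$\langle\xi_{c,\sigma},u_x\rangle=\sum_{i=1}^s2^{-i}\tau_i,\qquad\text{where }\tau_i=\begin{cases}\sigma_i&\text{if }x_i\ne c_i,\\ \sigma_i\oplus\sigma_{i+1}&\text{if }x_i=c_i.\end{cases}$$

Suppose that $x\ne c$. Then $\tau_i=\sigma_i$ for some $i$. Starting from that index and moving backward around the cycle, we recover all of $\sigma$ from $\tau$. The map $\sigma\mapsto\tau$ is thus a bijection, and the depths are $0,\frac1m,\dots,\frac{m-1}m$, each appearing once. Hence $F_{c,x}(y)$ equals

$$F(y):=1+\lfloor my\rfloor,$$

which proves (G3) with $\kappa=0$.

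Suppose instead that $x=c$. Then $\tau$ ranges over the strings of even parity, each appearing twice. The binary expansions of $2a/m$ and $(2a+1)/m$ differ only in the last bit, so one of these two depths appears twice and the other does not appear. It follows that $|F_{c,c}(y)-F(y)|\le1$. The zero string has even parity, so $F_{c,c}(0)=2=F(0)+1$. This completes (G1) and (G2). ∎

*Proof of Theorem 4.2.* Let $q=2^{\lceil2/\gamma\rceil}$, and let $s$ be the largest integer with $2(2q)^s\le K$. Put $N=q^s$ and $m=2^s$. Then $N(m+1)+1\le2Nm\le K$.

We have $m\le N^{\gamma/2}\le K^{\gamma/2}$, and maximality of $s$ gives $Nm>K/(4q)$. Therefore $N\ge K^{1-\gamma/2}/(4q)$. The block length is $r=sq\le q\log_2K$. For large enough $C_\gamma$, we thus have $N\ge200$ and $r\le d$.

The horizon condition of Lemma 4.6 holds because $BN^4m^2\le dK^4$. That lemma gives

$$R_{\rm anon}(K,d,T)\ge\frac{K^{1-\gamma/2}}{6000\,q}\sqrt{\frac{dT}{2q\log_2K}} .$$

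The claim follows because $\sqrt{\log_2K}=O_\gamma(K^{\gamma/2})$. ∎

## 5 Improved bounds: Pricing for identified buyers

In our lower bounds, a type of weight $\varepsilon$ takes about $1/\varepsilon^2$ rounds to notice. With identifiers, the seller needs only about $1/\varepsilon$ rounds to see how that type responds. We now show that this lowers the minimax rate. Throughout, $H=C_0\,d\log(2dT)$ for a large enough absolute constant $C_0$.

**Theorem 5.1.** With identified buyers, Algorithm 1 can be tuned to attain

$$\mathrm{Reg}=O\Big(\sqrt{\min\{K,d\}\,T}+\min\big\{KH^{2/3}T^{1/3},\ \sqrt{KHT}\big\}\Big).$$

Against an oblivious adversary, the first term can be replaced by $\sqrt T$.

Lykouris et al. (2025) obtain $\widetilde O(\sqrt{\min\{K,d\}T})$ when the seller observes the whole vector $\theta_{z_t}$. Theorem 5.1 shows that identifiers suffice for this rate at long horizons. For oblivious contexts, $K\ge2$ and $T\ge K^6H^4$, the resulting $O(\sqrt T)$ is optimal up to a constant (Fact A.5).

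### 5.1 Searching for frequent types, optimism for rare types

The algorithm has parameters $\rho>0$ and $\eta\in(0,1]$. Let $\zeta=1/(4dT)$, and fix a Euclidean $\zeta$-net $\Theta$ of $[0,1]^d$ with $\log|\Theta|\le H$. For $t\ge2$, let $\widehat w_{t,k}$ be the fraction of the first $t-1$ buyers who had type $k$. In round $t$, call $k$ *frequent* if $\widehat w_{t,k}\ge\rho$, and *rare* otherwise.

> **Algorithm 1: Pricing with type identifiers**
>
> For each type $k$, initialize a convex set $C_k=[0,1]^d$ and weights $\mu_k\equiv1$ on $\Theta$. Post any price in round 1. In each later round, do one of the following.
>
> **Probe.** Suppose that, for some frequent $k$, the range of $\langle u_t,\cdot\rangle$ on $C_k$ has length greater than $1/T$. Pick one such $k$. Let $\bar p$ be the median of $\langle u_t,\cdot\rangle$ under the uniform distribution on $C_k+\zeta\mathbb B$, and post $\bar p$ clipped to $[0,1]$. If $z_t=k$, we learn whether $\langle u_t,\theta_k\rangle\ge\bar p$. In that case, *cut* $C_k$ by intersecting it with the corresponding closed halfspace.
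>
> **Exploit.** Otherwise, compute an optimistic valuation $U_k$ for each type. For frequent $k$, let $U_k=\max_{\theta\in C_k}\langle u_t,\theta\rangle$. For rare $k$, let $U_k=Q_k+\zeta$, where $Q_k$ is the largest number with
> $$\mu_k\{\theta:\langle u_t,\theta\rangle\ge Q_k\}\ge\eta\,\mu_k(\Theta).$$
> Let $\widehat p$ maximize $p\sum_k\widehat w_{t,k}\mathbb 1[U_k\ge p]$ over $[0,1]$, and post $p_t=\max\{0,\widehat p-1/T\}$.
>
> For each rare $k$, multiply $\mu_k(\theta)$ by $1+\eta\widehat w_{t,k}$ wherever $\langle u_t,\theta\rangle>Q_k$. If the buyer has a rare type $k$ with $U_k\ge\widehat p$ and does not purchase, record a *false alarm* for $k$, and set $\mu_k(\theta)=0$ wherever $\langle u_t,\theta\rangle\ge Q_k$.

Clipping loses no information, because valuations lie in $[0,1]$. The set $C_k$ always contains $\theta_k$.

The analysis needs three lemmas. The first is the inflated-volume argument of Liu et al. (2021).

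**Lemma 5.2.** Each $C_k$ is cut at most $H$ times.

*Proof.* Let $C'=C_k+\zeta\mathbb B$ just before a cut. Its width $\omega$ in direction $u_t$ exceeds $1/T=4d\zeta$. By convexity, $C'$ contains the two cones joining any cross-section orthogonal to $u_t$ to its extreme points in that direction. So every such cross-section has $(d-1)$-dimensional volume at most $d\,\mathrm{vol}(C')/\omega$.

After the cut, $C_k+\zeta\mathbb B$ lies in the union of one half of $C'$ and a slab of $C'$ of thickness $\zeta$. Its volume is thus at most $(\frac12+d\zeta/\omega)\mathrm{vol}(C')\le\frac34\mathrm{vol}(C')$. This volume always lies between $\zeta^d\,\mathrm{vol}(\mathbb B)$ and $(\sqrt d+\zeta)^d\,\mathrm{vol}(\mathbb B)$, which proves the claim. ∎

The second lemma controls both kinds of error in the optimistic valuations. Write $v_{t,k}=\langle u_t,\theta_k\rangle$, and let $U_{t,k}$ be the value of $U_k$ in round $t$. Let $\mathcal T_k$ be the set of exploit rounds in which $k$ is rare, and let $A_k$ be the number of false alarms for $k$. Define

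$$M_k=\sum_{t\in\mathcal T_k}\widehat w_{t,k}\mathbb 1[v_{t,k}>U_{t,k}].$$

**Lemma 5.3.** On every run, $M_k+2A_k\le 2H/\eta+2\eta\sum_{t\in\mathcal T_k}\widehat w_{t,k}$.

*Proof.* Let $\theta^\circ\in\Theta$ be within distance $\zeta$ of $\theta_k$. At a false alarm, $0\le v_{t,k}<p_t$, and so $p_t=\widehat p-1/T$. Therefore

$$\langle u_t,\theta^\circ\rangle<\widehat p-1/T+\zeta\le Q_k+2\zeta-1/T<Q_k .$$

Hence $\theta^\circ$ is never removed.

Whenever $t\in\mathcal T_k$ and $v_{t,k}>U_{t,k}$, we have $\langle u_t,\theta^\circ\rangle>Q_k$, so the weight of $\theta^\circ$ is raised. Since $\log(1+x)\ge x/2$ on $[0,1]$, the final weights satisfy $\log\mu_k(\theta^\circ)\ge\eta M_k/2$.

Next, consider the total weight. Less than an $\eta$ fraction of it lies strictly above $Q_k$, so a round in $\mathcal T_k$ multiplies it by at most $1+\eta^2\widehat w_{t,k}$. A round with a false alarm multiplies it by at most $1-\eta$, because the points raised in that round are among those removed. Thus

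$$\frac{\eta M_k}2\le\log\mu_k(\Theta)\le H+\eta^2\sum_{t\in\mathcal T_k}\widehat w_{t,k}-\eta A_k .$$

Rearranging gives the claim. ∎

The third lemma converts empirical weights into actual arrivals.

**Lemma 5.4.** Suppose that each event $E_t$ is determined before $z_t$ is drawn. Then

$$\mathbb E\sum_{t=2}^T\widehat w_{t,k}\mathbb 1[E_t]\le2\,\mathbb E\,\#\{t\ge2:E_t\text{ holds and }z_t=k\}+H .$$

*Proof.* If $X\sim\mathrm{Bin}(n,w)$, then $\mathbb E(X-2nw)_+\le\mathbb E\,e^{X-2nw}\le e^{(e-3)nw}\le1$. Hence $\mathbb E(\widehat w_{t,k}-2w_k)_+\le1/(t-1)$, and these terms sum to at most $1+\log T\le H$. Finally, $w_k\Pr[E_t]=\Pr[E_t,\ z_t=k]$. ∎

### 5.2 Bounding the regret

*Proof of Theorem 5.1.* Define the empirical revenue and its error by

$$\widehat r_t(p)=p\sum_k\widehat w_{t,k}\mathbb 1[v_{t,k}\ge p],\qquad e_t=\sup_{p\in[0,1]}|\widehat r_t(p)-\mathrm{rev}_D(u_t,p)|.$$

**Probe rounds.** A round that probes $k$ has $\widehat w_{t,k}\ge\rho$, and it cuts $C_k$ if $z_t=k$. By Lemmas 5.2 and 5.4, the expected number of probe rounds is at most $3KH/\rho$. There are none if $\rho>1$.

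**Exploit rounds.** For every price $p$, the choice of $\widehat p$ gives

$$\begin{aligned}\widehat r_t(p)&\le\widehat p\sum_k\widehat w_{t,k}\mathbb 1[U_{t,k}\ge\widehat p]+\sum_k\widehat w_{t,k}\mathbb 1[v_{t,k}>U_{t,k}]\\&\le\widehat r_t(p_t)+\frac1T+\sum_k\widehat w_{t,k}\Big(\mathbb 1[U_{t,k}\ge\widehat p,\ v_{t,k}<p_t]+\mathbb 1[v_{t,k}>U_{t,k}]\Big).\end{aligned}$$

For a frequent type, $U_{t,k}-1/T\le v_{t,k}\le U_{t,k}$, so both indicators vanish. For a rare type, the first event produces a false alarm exactly when $z_t=k$. By Lemma 5.4, type $k$ therefore contributes at most $\mathbb E[2A_k+M_k]+H$ over all exploit rounds.

**Combining the bounds.** In any round, the rare types have total empirical weight at most $\min\{1,K\rho\}$. Lemma 5.3 now gives

$$\mathrm{Reg}\le2+2\sum_{t=2}^T\mathbb E\,e_t+\frac{3KH}\rho\mathbb 1[\rho\le1]+\frac{3KH}\eta+2\eta\min\{1,K\rho\}\,T .$$

With $\rho=\eta=(H/T)^{1/3}$, the last three terms are $O(KH^{2/3}T^{1/3})$. With $\rho=2$ and $\eta=\sqrt{KH/T}$, they are $O(\sqrt{KHT})$. If either choice has $\eta>1$, the corresponding bound exceeds $T$ and holds trivially.

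It remains to bound $e_t$. We have $\mathbb E\,e_t\le\mathbb E\|\widehat w_t-w\|_1\le\sqrt{K/(t-1)}$. Also, $e_t$ is at most the largest deviation of the empirical distribution of types over halfspaces in $\mathbb R^d$. Fact A.4 thus gives $\mathbb E\,e_t=O(\sqrt{d/(t-1)})$. If $u_t$ is fixed in advance, only thresholds in that one direction matter, and the same fact gives $O(1/\sqrt{t-1})$. Summing over $t$ completes the proof. ∎

**A gap between anonymous and identified buyers.** The inequality $Kd^{2/3}T^{1/3}\le\sqrt{dT}$ holds exactly when $T\ge dK^6$. Theorems 4.1 and 5.1 therefore give the following.

**Corollary 5.5.** If $d\ge4$, $K\ge1401$ and $T\ge dK^6$, then

$$R_{\rm anon}(K,d,T)=\widetilde\Theta\big(K\sqrt{dT}\big),\qquad R_{\rm id}(K,d,T)=\widetilde O\big(\sqrt{dT}\big).$$

## 6 Discussion

The two roles of $K$ in contextual pricing are distinct, and a seller facing anonymous buyers must pay for both. The change from $\sqrt K$ to $K$ occurs already with two features. Our hard populations have known weights and known common types, so the difficulty lies entirely in locating rare types whose responses are masked by everyone else's. Identifiers remove this masking, even though they say nothing directly about valuations.

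Some finer questions remain. We have not determined the logarithmic factors. Between the horizons $dK^4$ and $dK^6$, our lower bound loses a small power of $K$ and needs logarithmic dimension, and we do not know whether either is necessary. For identified buyers, we do not claim that the $T^{1/3}$ term is optimal. Finally, Algorithm 1 maintains weights on a net of size exponential in $d$, whereas the identifier-based algorithm of Lykouris et al. is efficient. It would be useful to attain our rate in polynomial time.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- N. Cesa-Bianchi, T. Cesari, and V. Perchet. Dynamic pricing with finitely many unknown valuations. *ALT*, 2019.
- Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv preprint, 2024.
- M. C. Cohen, I. Lobel, and R. Paes Leme. Feature-based dynamic pricing. *Management Science*, 2020.
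- S. Dasgupta. Analysis of a greedy active learning strategy. *NeurIPS*, 2004.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- Y. Feng and A. Rezaeimoghadam. Optimal contextual pricing in non-stationary environments. arXiv:2610.39803, 2026.
- X. Gong, Z. Zhang, Z. Miao, and J. Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142, 2026.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 2015.
- D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 2000.
- G. T. Herman and A. Kuba, editors. *Discrete Tomography: Foundations, Algorithms, and Applications*. Birkhäuser, 1999.
- R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.
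- A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.
- T. Lykouris, S. Nietert, P. Okoroafor, C. Podimata, and J. Zimmert. Contextual dynamic pricing with heterogeneous buyers. *NeurIPS*, 2025.
- J. Xu and Y.-X. Wang. Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. *AISTATS*, 2022.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

## A Facts and restatements

**Fact A.1 (Lykouris et al., 2025).** In the model of Section 2, $R_{\rm anon}(K,d,T)=\widetilde O(K\sqrt{dT})$.

**Fact A.2.** For Bernoulli distributions, $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. For all distributions, $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\,\|\,Q)/2}$.

**Fact A.3 (Auer et al., 2002).** With $M$ actions, $E\ge2$ experts and rewards in $[0,1]$, EXP4 has expected regret $O(\sqrt{MT\log E})$ against each fixed expert.

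**Fact A.4 (Devroye and Lugosi, 2001, Chapters 3 and 4).** Let $P_n$ be the empirical distribution of $n$ independent draws from $P$. If a class of sets $\mathcal A$ has VC dimension $V\ge1$, then $\mathbb E\sup_{A\in\mathcal A}|P_n(A)-P(A)|=O(\sqrt{V/n})$. Halfspaces in $\mathbb R^d$ have $V=d+1$.

**Fact A.5.** For $K\ge2$, every seller facing identified buyers has worst-case regret $\Omega(\sqrt T)$, even with a single context.

*Proof.* This is the usual two-point argument. Take two types with known valuations $\frac12$ and $1$. Give the second type weight $\frac12\pm\beta$, where $\beta=1/(10\sqrt T)$. Under the plus sign, every price at most $\frac12$ loses at least $\beta$. Under the minus sign, every price above $\frac12$ does. The identifiers determine all feedback, and by Fact A.2 their two joint laws are within total variation distance $0.3$. The average of the two regrets is therefore at least $0.35\,\beta T$. ∎

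## B Proofs for Section 3

*Proof of Proposition 3.1.* Let $\mathcal P$ consist of the populations whose $K$ types lie in a fixed $1/T$-net of the cube and whose weights are multiples of $1/(KT)$. Then $\log|\mathcal P|=O(Kd\log(2KdT))$.

Every $D$ has an approximation $D'\in\mathcal P$ whose types are within $1/T$ and whose weight vector is within $1/T$ in $\ell_1$. For $p\ge1/T$, it follows that

$$\mathrm{dem}_{D'}(u,p-1/T)\ge\mathrm{dem}_D(u,p)-1/T,$$

and the same holds with $D$ and $D'$ exchanged. In particular, the optimal revenue under $D'$ is at least that under $D$ minus $2/T$.

Associate an expert with each $D'\in\mathcal P$. It computes an optimal price $p'\in[0,1]$ for $D'$, and posts $\max\{0,p'-1/T\}$ rounded down to a multiple of $1/M$. If $D'$ approximates $D$, this price earns at least $\mathrm{rev}_{D'}(u,p')-2/T-1/M$ under $D$. By Fact A.3, running EXP4 gives regret

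$$4+T/M+O\big(\sqrt{MT\log|\mathcal P|}\big).$$

Take $M=\lceil(T/\log|\mathcal P|)^{1/3}\rceil$. If $T<\log|\mathcal P|$, the claim is trivial. ∎

## C Supplemental material for Section 4

We prove Theorem 4.1 for $d=2$. The case $d=3$ follows by appending a zero coordinate.

Let $N=\lfloor(K-1)/7\rfloor\ge200$ and $B=1$, and take $n$ and $\varepsilon$ from (1). Set $g=1/(8N)$ and $\delta=1/(8N^2)$. Since $T\ge K^8\ge(7N)^8$, we have $n\ge105N^7$, and hence

$$\varepsilon\le\frac1{1024N^3}=\frac{g\delta}{16}.\tag{5}$$

We first build a needle family whose contexts are not normalized. Lemma 4.4 does not use their norms.

**Contexts and types.** For $x\in[N]$, put $s_x=x-\delta x^2$ and $u_x=(1-s_x/N,\ s_x/N)$. We describe a type by an affine function $Y$. It stands for the vector $(\frac12+gY(0),\ \frac12+gY(N))$, whose valuation in context $x$ is $\frac12+gY(s_x)$.

Given secrets $c_1,\dots,c_N\in[N]$, put $c_j=0$ for $N<j\le2N$. We use the following types.

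- *Flat types* $i\in[2N]$, with $Y\equiv i$.
- *Rising types* $j\in[2N]$, with $Y(s)=j-\beta_j\delta c_j^2+\beta_js$, where $\beta_j=1/(1-2\delta c_j)\in[1,2]$.
- *Falling types* $l\in[3N]$, with $Y(s)=l-\frac34-s$.

All these functions map $[0,N]$ into $[-N,4N]$, so the types lie in $[0,1]^2$. With the zero vector, there are $7N+1\le K$ types.

Let $v_i=\frac12+gi$. A valuation or price $v_i-gy$, with $y\in[0,1)$, has *level* $i$ and *depth* $y$. Since $\beta_j=1+2\beta_j\delta c_j$, rising type $j$ satisfies

$$Y(s_x)=j+x-\beta_j\delta(x-c_j)^2 .$$

It is therefore at level $j+x$, whatever its secret, and at depth $\beta_j\delta(x-c_j)^2\le\frac14$. This depth is zero if $c_j=x$, and at least $\delta$ otherwise. Falling type $l$ is at level $l-x$ and depth $\frac34-\delta x^2\in[\frac58,\frac34]$.

For $i\in[2N]$, the number of rising and falling types at levels above $i$ is

$$\big(2N-\max\{0,i-x\}\big)+(3N-i-x)\le5N-2i,\tag{6}$$

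with equality when $i\ge x$. The falling types thus cancel the drift of the rising ones.

**Weights.** Each rising or falling type has weight $\varepsilon$. Let $W_i=\frac1{4v_i}-\varepsilon(5N-2i)$ for $i\in[2N]$, and let $W_{2N+1}=0$. Flat type $i$ has weight $W_i-W_{i+1}$. This is at least $g/4-2\varepsilon\ge0$ for $i<2N$, and it equals $\frac13-\varepsilon N\ge0$ for $i=2N$. The nonzero types have total weight $\frac1{4v_1}+2\varepsilon\le\frac12$. The zero vector receives the rest.

**The needle properties.** Let $I_{1,x,j}$ be the set of prices at level $j+x$, for $j\in[N]$. The secret $c_j$ affects demand only on this set. Prices at most $\frac12$ earn at most $\frac14$. Prices above $v_{2N}$ earn at most $5N\varepsilon\le\frac14$.

Consider a price at level $i\in[2N]$ and depth $y$. By (6), the flat types that buy and the other types at higher levels together have weight at most $1/(4v_i)$. Equality holds when $i\ge x$. In addition, level $i$ contains at most one rising type and one falling type. Both have depth at least $\delta$, unless the rising type has secret $x$. Let $\chi$ be the indicator of that exception. By (5), the revenue is at most

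$$\frac14-\frac{gy}4+\varepsilon\chi+2\varepsilon\mathbb 1[y\ge\delta]\le\frac14+\varepsilon\chi-\varepsilon\cdot\frac{2y}\delta .$$

Outside the sets $I_{1,x,j}$ we have $\chi=0$, which completes (N1). On these sets, the display gives (N3) with penalty $2y/\delta$.

On $I_{1,x,j}$, demand lies in $[\frac13,\frac12]$. Define the reference demand by omitting rising type $j$. The true demand differs from it only if $\delta(x-c_j)^2\le y$, and then by at most $\varepsilon$. This holds for at most $1+2\lfloor\sqrt{y/\delta}\rfloor\le1+2y/\delta$ values of $c_j$, proving (N2). Finally, the price $v_{j+x}$ earns exactly $\frac14+\varepsilon v_{j+x}\mathbb 1[c_j=x]$, proving (N4).

Lemma 4.4 now gives regret at least $N\sqrt T/1500$.

**Normalization.** Replace each context $u_x$ by $u_x/\|u_x\|$, and each type $\theta$ by $\theta/\sqrt2$. Valuations in context $x$ are multiplied by the known factor $\lambda_x=1/(\sqrt2\|u_x\|)\in[1/\sqrt2,1]$. All original valuations are below $1$. Posting $p$ in the new instance therefore gives the same feedback as posting $\min\{1,p/\lambda_x\}$ in the original one, and incurs $\lambda_x$ times the regret. The lower bound loses a factor of at most $\sqrt2$, and remains $\Omega(K\sqrt T)$. ∎
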